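# Stochastic Adaptivity Implies Adversarial Adaptivity in Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose losses have $\alpha$-th moment at most $\sigma^\alpha$, when the learner knows neither $\alpha\in(1,2]$, nor $\sigma$, nor whether the environment is stochastic or adversarial. We reduce the adversarial problem to the stochastic one. Take any family of convex model classes, each with its own regret budget. If some algorithm meets all the budgets on i.i.d. instances, then some algorithm meets them against adaptive adversaries, up to logarithmic factors. This holds for every structure linking the arms, provided the budgets are at least $\sigma T^{1/\alpha}$ and grow at least like $\sqrt T$. An example shows that the growth condition cannot be dropped. For independent arms it is unnecessary, and gap-dependent bounds transfer as well. This gives best-of-both-worlds algorithms at a price nearly linear in the number of classes. Finally, with no assumption on the sign of the losses, we determine up to logarithmic factors all regret bounds $R(\alpha,\sigma)$ that one algorithm can guarantee. They are described by a single inequality, the same in both worlds.

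## 1 Introduction

In a heavy-tailed bandit problem, a learner chooses among $K$ arms for $T$ rounds, and the losses satisfy only $\mathbb E|\ell|^\alpha\le\sigma^\alpha$. When $\alpha$ and $\sigma$ are known, the stochastic minimax regret is $\sigma K^{1-1/\alpha}T^{1/\alpha}$ up to logarithms (Bubeck et al., 2013).

Huang, Dai and Huang (2022) introduced the adversarial version. They asked what can be guaranteed when both the tail parameters and the type of environment are unknown. Their algorithms, and the later uniINF of Chen et al. (2025), require the best arm to be *truncated non-negative*, meaning that $\mathbb E[\ell\,\mathbb 1(|\ell|>M)]\ge0$ for all $M\ge 0$.

The stochastic side is now well mapped. Without an extra assumption, adaptation has a price (Genalti et al., 2024). Genalti and Metelli (2026) determined this price for bounds proportional to $\sigma$, and Do and Nguyen (2026) characterized the assumptions that remove it. Their algorithms rely on robust means of i.i.d. samples. To our knowledge, neither result has an adversarial counterpart.

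We prove that such counterparts exist for a general reason. Our theorems take an arbitrary stochastic algorithm as a black box and turn its adaptivity into adversarial adaptivity.

**Table 1.** Results on adaptation to unknown tails.

| Result | Environment | Assumption beyond moments | Guarantee, up to logarithms |
|---|---|---|---|
| AdaTINF (Huang et al., 2022) | Adversarial | Truncated non-negativity | Known-parameter rate |
| uniINF (Chen et al., 2025) | Both | Truncated non-negativity | Known-parameter rates |
| Genalti and Metelli (2026) | Stochastic | None | Frontier of bounds proportional to $\sigma$ |
| Do and Nguyen (2026) | Stochastic | Visible tails | Known-parameter rates |
| **Theorem 4.1** | Both | Any $N$ convex classes, independent arms | $N$ times the stochastic bounds |
| **Theorem 6.1** | Adversarial | Any convex classes, any structure | The stochastic bounds, if they grow at least like $\sqrt T$ |
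| **Theorem 6.2** | Adversarial | None | All achievable $R(\alpha,\sigma)$ |

### 1.1 Our Contributions

**Independent arms.** Theorem 4.1 turns a stochastic algorithm into a best-of-both-worlds algorithm. The worst-case bound becomes an adversarial bound, and the gap-dependent bound is kept. Any convex side assumption on the best arm is allowed, including none.

**Arbitrary structure.** Theorem 6.1 covers all convex classes of models, including linear, Lipschitz and convex losses on finite action sets, with arbitrary side observations. Its price is logarithmic in the number of arms, the number of classes and the range of the budgets. Theorem 6.3 shows that its growth condition is needed: one convex class has stochastic regret $\tilde O(\sqrt T)$ and adversarial regret $\Omega(T^{3/4})$.

**Unknown $\alpha,\sigma$.** Theorem 6.2 characterizes all achievable bounds $R(\alpha,\sigma)$ in the setting of Huang et al., with truncated non-negativity removed.

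These results are information-theoretic. The algorithms come from a minimax theorem, know $T$, and are not claimed to be efficient.

### 1.2 Related Work

**Heavy-tailed losses:** For known parameters, Cheng et al. (2024) and Zhao et al. (2025) obtained best-of-both-worlds bounds without truncated non-negativity. Our lower bounds use the change of measure of Lai and Robbins (1985), and the hidden-reward instances of Hadiji and Stoltz (2023) and Genalti et al. (2024).

**Best-of-both-worlds:** The goal is due to Bubeck and Slivkins (2012), and we use the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2019). Dann et al. (2023) gave a reduction in the opposite direction to ours, starting from a suitably stable adversarial algorithm for bounded losses.

**Stochastic versus adversarial complexity:** The work closest to Theorem 6.1 is that of Foster et al. (2022) and Chen and Rakhlin (2025). For bounded rewards, they relate worst-case adversarial regret to decision-estimation coefficients of convex hulls. For a single bounded class, Theorem 6.1 is close to their results. The new point is that every class keeps its own budget, even when the classes have very different scales and tails. Inequality (2) below is a multi-scale form of the coefficient of Foster et al. (2021). Running a learner on a reference model is a device from lower bounds for such coefficients (Foster et al., 2023).

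**Other tools:** We use minimax duality (Abernethy et al., 2009; Bubeck et al., 2015), optimism over likelihood-based confidence sets (Liu et al., 2022), tempered likelihoods (Zhang, 2006), the Hellinger modulus (Donoho and Liu, 1991), and inverse gap weighting (Abe and Long, 1999).

## 2 Notations

Let $[n]=\{1,\dots,n\}$, and let $\triangle_{[K]}$ be the probability simplex. For $f\in\mathbb R^K$ and $p\in\triangle_{[K]}$, write $f(p)=\sum_ip_if_i$. The conjugate exponent of $\alpha$ is $\alpha'=\alpha/(\alpha-1)$. The letter $C$ denotes universal constants.

The squared Hellinger distance is
$$D(P,Q)=1-\int\sqrt{dP\,dQ}=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,1].$$
It is convex in each argument, and $\sqrt D$ is a metric.

## 3 Problem Setting

Let $K,T\ge2$. Pulling an arm returns an observation $y$ in a standard Borel space, and the loss $\ell(y)$ is a known function of it. A *model* $\nu=(\nu_1,\dots,\nu_K)$ gives one law of $y$ for each arm. We write $\mu(P)=\mathbb E_P\ell$ and $\mathrm{gap}^\nu_i=\mu(\nu_i)-\min_k\mu(\nu_k)$. A class of laws or models is *convex* if it is closed under finite mixtures.

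We assume that all laws have densities with respect to one $\sigma$-finite measure, and we identify laws with densities. This serves the minimax theorem, and Theorem 6.2 does not need it.

**Definition 3.1 (Heavy-tailed losses).** $\mathcal P_{\alpha,\sigma}$ is the set of laws with $\mathbb E|\ell|^\alpha\le\sigma^\alpha$. A law is *$(\rho,v)$-tame* if $\mathbb E\min\{\ell^2/v,\ |\ell|/\rho\}\le1$.

Both conditions are convex, and tameness is preserved when $\rho$ or $v$ increases.

### 3.1 Environments

An *$\mathcal M$-environment* selects in each round a model $\nu_t\in\mathcal M$, as a measurable function of past actions and observations. The learner selects $i_t$ and observes $y_t\sim\nu_{t,i_t}$. Let $\mu_{t,i}=\mu(\nu_{t,i})$, and let $T_i$ be the total number of pulls of arm $i$.

**Definition 3.2 (Pseudo-regret).** $\mathcal R_T(j)=\mathbb E\sum_{t\le T}(\mu_{t,i_t}-\mu_{t,j})$ and $\mathcal R_T=\max_j\mathcal R_T(j)$.

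An environment is *stochastic* if $\nu_t$ is constant. It is *stochastically constrained*, with best arm $j$ and gaps $\Delta_i>0$, if $\mu_{t,i}-\mu_{t,j}\ge\Delta_i$ for all $t$ and all $i\ne j$. In that case $\mathcal R_T=\mathcal R_T(j)\ge\sum_{i\ne j}\Delta_i\mathbb ET_i$.

### 3.2 Informed Learners

A *hypothesis* $h$ consists of a convex class $\mathcal M_h$ with bounded means, an arm $j_h$, and a function $B_h:[K]^T\to\mathbb R$. A learner *satisfies* $h$ in an environment if $\mathcal R_T(j_h)\le\mathbb EB_h(i_1,\dots,i_T)$.

An *informed* learner is given a finite set $H$ of hypotheses and a full description of one $\mathcal M_h$-environment $\nu^h$ for each $h\in H$. It is not told which of them it faces.

**Lemma 3.3 (Duality).** Fix a family of hypotheses. Suppose that for every finite subfamily $H$ and every choice of $(\nu^h)_{h\in H}$, some informed learner satisfies each $h\in H$ in $\nu^h$. Then one ordinary learner satisfies every $h$ in every $\mathcal M_h$-environment.

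Informed learners can compute likelihoods. Given weights $w_h>0$ with $\sum_hw_h\le1$, define for $G\subseteq H$
$$\Lambda^h_t=\prod_{s<t}\sqrt{\nu^h_{s,i_s}(y_s)},\qquad \Lambda^G_t=\sum_{h\in G}\Lambda^h_t,\qquad u^G_t(h)=\frac{\Lambda^h_t}{\Lambda^G_t}\quad(h\in G).$$
Call $G$ *plausible* in round $t$ if $\Lambda^G_t\ge T^{-1}\sum_{h\in H}w_h\Lambda^h_t$. Any set containing a maximizer of $\Lambda_t^h$ is plausible.

**Lemma 3.4 (Plausibility).** Let the true environment be $\nu^*=\nu^{h^*}$, with $h^*\in H$. For any learner:

1. With probability at least $1-1/T$, the set $\{h^*\}$ is plausible in all rounds.
2. Let $E_G$ be the sum of $\mathbb E_{h\sim u^G_t}D(\nu^h_{t,i_t},\nu^*_{t,i_t})$ over the rounds in which $G$ is plausible. Then $\Pr\big[E_G>1+\log(|G|T/w_{h^*})+x\big]\le e^{-x}$ for all $x\ge0$.

Both lemmas are proved in Appendix C.

## 4 Best-of-Both-Worlds Algorithm: DualUCB

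In this section the classes constrain each arm separately. For $\theta\in[N]$, let $\mathcal Q_\theta\subseteq\mathcal P_\theta$ be convex sets of laws, with $|\mu|\le\sigma_\theta$ on $\mathcal P_\theta$. An environment has *type $(\theta,j)$* if, in every round, all laws lie in $\mathcal P_\theta$ and the law of arm $j$ lies in $\mathcal Q_\theta$. Thus $\mathcal Q_\theta$ encodes an optional assumption on the best arm. Put
$$L=N\big(1+2\log(KNT)\big).$$

> **Algorithm 1: DualUCB (informed form)**
>
> **Input:** tolerances $\rho_\theta\ge0$, and an environment $\nu^h$ of type $h$ for each $h\in H\subseteq[N]\times[K]$. Set $w_h=1/(KN)$.
>
> In round $t$:
> 1. Among the $h=(\theta,j)$ for which $\{h\}$ is plausible, let $h_t$ minimize $\mu(\nu^h_{t,j})+\rho_\theta$.
> 2. Pull the arm of $h_t$.

DualUCB is the ordinary learner that Lemma 3.3 produces from Algorithm 1.

**Theorem 4.1 (Performance of DualUCB).** Assume that for every $\theta$ and $P\in\mathcal P_\theta$, some $Q\in\mathcal Q_\theta$ has $\mu(Q)\ge\mu(P)$. Let $R_\theta>0$, and let $r_\theta$ be non-increasing functions.

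Suppose that some learner has the following guarantee for all $\theta,\phi$. In every stochastic environment whose unique best arm $i^*$ is in $\mathcal Q_\phi$ and whose other arms are in $\mathcal P_\theta$, its regret is at most $\max\{R_\theta,R_\phi\}$. When $\phi=\theta$, its regret is also at most $\sum_{i\ne i^*}r_\theta(\mathrm{gap}_i)$.

Then DualUCB with $\rho_\theta=10R_\theta/T$ satisfies the following in every environment of type $(\theta,j)$.

1. $\mathcal R_T(j)\le240LR_\theta+4\sigma_\theta$.
2. If the environment is stochastically constrained with best arm $j$ and gaps $\Delta_i\ge80R_\theta/T$, then
$$\mathcal R_T\le400L\sum_{i\ne j}r_\theta(\Delta_i/4)+8\sigma_\theta .$$

If the classes increase with their budgets, the hypothesis is just a guarantee on each class. In general it also allows the best arm to come from a different class than the others.

**Corollary 4.2.** Let $\Theta$ be a known set of $N$ pairs, and let all arms lie in $\mathcal P_{\alpha,\sigma}$ for an unknown $(\alpha,\sigma)\in\Theta$.

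1. Suppose that $N=1$, or that arm $j$ is truncated non-negative. One learner has $\mathcal R_T(j)\le12\sigma(KL)^{1-1/\alpha}T^{1/\alpha}+4\sigma$. In stochastically constrained environments with best arm $j$, it also has $\mathcal R_T\le L\sum_{i\ne j}\Delta_i(12\sigma/\Delta_i)^{\alpha'}+8\sigma$.
2. With no further assumption, for each $n\ge1$ one learner has $\mathcal R_T\le20\sigma Tn^{-1/\alpha'}+2\sigma KLn+4\sigma$. In stochastically constrained environments with all $\Delta_i\ge40\sigma n^{-1/\alpha'}$, it also has $\mathcal R_T\le4\sigma KLn+8\sigma$.

Part 1 recovers known rates, up to the factor $L$. Part 2 is a best-of-both-worlds guarantee for unknown parameters with no sign assumption. Taking $n$ to be a power of $T$ gives the horizon exponents of the stochastic frontier of Genalti and Metelli (2026).

## 5 Regret Analysis of DualUCB

The link between the two worlds is a condition on pairs of laws.

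**Definition 5.1.** Tolerances $\rho_\theta\ge 0$ and finite non-increasing functions $c_\theta\ge0$ satisfy the *two-point condition* if the following holds for all $\theta,\phi$ and all $P\in\mathcal P_\theta$, $P^*\in\mathcal Q_\theta$, $Q\in\mathcal Q_\phi$. With $\Delta=\mu(P)-\mu(P^*)$,
$$\Delta>4\rho_\theta\ \text{ and }\ \mu(Q)+\rho_\phi\le\mu(P^*)+\rho_\theta\quad\Longrightarrow\quad\Delta\le c_\theta(\Delta)\,D(P,Q).$$

### 5.1 To Extract the Two-Point Condition

**Lemma 5.2.** Under the hypotheses of Theorem 4.1, the two-point condition holds with $\rho_\theta=10R_\theta/T$ and $c_\theta(\Delta)=200\min\{r_\theta(\Delta/2),\,R_\theta/(K-1)\}$.

*Proof.* Let $P,P^*,Q$ satisfy the premise. By convexity and the assumption on means, some $P'\in\mathcal Q_\theta$ has mean $\mu(P^*)+\Delta/2$. Give arm 1 the law $P'$ and all other arms the law $P$. All gaps equal $\Delta/2$, so under the stochastic learner some arm $i\ne1$ has
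$$\mathbb ET_i\le\frac2\Delta\min\Big\{r_\theta(\Delta/2),\frac{R_\theta}{K-1}\Big\}\le\frac T{10}.$$

Now change the law of arm $i$ to $Q$. It becomes the unique best arm, and every other arm has gap at least
$$\mu(P')-\mu(Q)\ge\Delta/2-\rho_\theta+\rho_\phi\ge\rho_\theta+\rho_\phi.$$
The regret is at most $\max\{R_\theta,R_\phi\}$, so in this instance $\mathbb E[T-T_i]\le T/10$. Lemma C.3 gives $D(P,Q)\,\mathbb ET_i\ge1/100$, with the expectation taken in the first instance. Combining this with the bound on $\mathbb ET_i$ proves the claim. ∎

### 5.2 To Control the Adversarial Regret

**Lemma 5.3.** Under the two-point condition, DualUCB satisfies
$$\mathcal R_T(j)\le\sum_{i\ne j}\big(\epsilon_i\,\mathbb ET_i+Lc_\theta(\epsilon_i)\big)+4\sigma_\theta\tag{1}$$
in every environment of type $(\theta,j)$, for all positive $\epsilon_i\ge4\rho_\theta$.

*Proof.* For $h=(\theta,j)$, let $B_h=4\sigma_\theta+\sum_{i\ne j}\inf_\epsilon(\epsilon T_i+Lc_\theta(\epsilon))$, with the infimum over positive $\epsilon\ge4\rho_\theta$. The models of a given type form a convex class. By Lemma 3.3, it suffices to show that Algorithm 1 satisfies each $h^*=(\theta,j)\in H$ in $\nu^*=\nu^{h^*}$.

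Apply Lemma 3.4 to every singleton, with $x=\log(KNT)$. With probability at least $1-2/T$, the set $\{h^*\}$ is always plausible and $E_{\{h\}}\le L/N$ for all $h\in H$. The complementary event contributes at most $(2/T)\cdot2\sigma_\theta T=4\sigma_\theta$ to the regret.

On the good event, consider a round with $h_t=(\phi,i)$ and $i\ne j$. Put $P=\nu^*_{t,i}$, $P^*=\nu^*_{t,j}$ and $Q=\nu^{h_t}_{t,i}$. The choice of $h_t$ gives $\mu(Q)+\rho_\phi\le\mu(P^*)+\rho_\theta$. Hence, for every allowed $\epsilon$,
$$\mu(P)-\mu(P^*)\le\epsilon+c_\theta(\epsilon)D(P,Q).$$
At most $N$ hypotheses have arm $i$, so these distances sum to at most $L$ over the pulls of arm $i$. Summing over those pulls, minimizing over $\epsilon$ and summing over $i$ finishes the proof. ∎

### 5.3 Combining All Parts

*Proof of Theorem 4.1.* For statement 1, take $\epsilon_i=4\rho_\theta$ in (1). The result is at most $40R_\theta+200LR_\theta+4\sigma_\theta$. For statement 2, take $\epsilon_i=\Delta_i/2$. Then $\sum_{i\ne j}\epsilon_i\mathbb ET_i\le\mathcal R_T/2$, and rearranging gives the bound. ∎

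*Proof of Corollary 4.2.* In part 1, let $\mathcal Q_\theta$ be $\mathcal P_{\alpha,\sigma}$ when $N=1$, and its truncated non-negative part in the other case. Lemma C.1(3) gives the two-point condition with $\rho_\theta=0$ and $c_\theta(\Delta)=\Delta(6\sigma/\Delta)^{\alpha'}$. Apply (1) with $\epsilon_i=6\sigma(KL/T)^{1/\alpha'}$ and with $\epsilon_i=\Delta_i/2$.

In part 2, let $\mathcal Q_\theta=\mathcal P_{\alpha,\sigma}$ and $\rho_\theta=5\sigma n^{-1/\alpha'}$. If $D(P,Q)\le1/n$, then Lemma C.1(1)–(2) gives $\mu(P)-\mu(Q)\le\max\{\rho_\theta,\rho_\phi\}$. But the premise of Definition 5.1 gives $\mu(P)-\mu(Q)>3\rho_\theta+\rho_\phi$. So the premise forces $D(P,Q)>1/n$, and the condition holds with $c_\theta=2\sigma n$. Apply (1) with $\epsilon_i=4\rho_\theta$ and with $\epsilon_i=\Delta_i/2$. ∎

## 6 Adaptive Algorithm for Arbitrary Structure: DualSim

### 6.1 The General Transfer

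Let $\mathcal M_1,\mathcal M_2,\dots$ be convex classes of models, with all arms of $\mathcal M_\theta$ in $\mathcal P_{\alpha_\theta,\sigma_\theta}$. Let $R_1\le R_2\le\cdots$ be budgets, tending to infinity if the family is infinite.

The *level* of $\theta$ is $R_\theta$ rounded up to a power of two. Let $N_\theta$ be the number of classes whose level is at most that of $\theta$. Let $m_\theta$ be the number of distinct levels among them, so that $m_\theta\le2+\log_2(R_\theta/R_1)$.

**Theorem 6.1 (Performance of DualSim).** Assume $R_\theta\ge\sigma_\theta T^{1/\alpha_\theta}$ for all $\theta$. Suppose that for each $n\le T$ there is a learner $A_n$ whose $n$-round regret is at most $R_\theta\sqrt{n/T}$ in every stochastic $\mathcal M_\theta$-environment, for all $\theta$. Then one learner has
$$\mathcal R_T\le C\,m_\theta\log(KTN_\theta)\,R_\theta$$
in every $\mathcal M_\theta$-environment, for all $\theta$.

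The hypothesis holds for any stochastic bounds $R_\theta(n)\ge\sigma_\theta n^{1/\alpha_\theta}$ such that $R_\theta(n)/\sqrt n$ is non-decreasing. Conversely, adversarial bounds apply to stochastic environments. So a family of such rates is achievable in one world exactly when it is achievable in the other, up to the stated factor.

The algorithm is built on the following inequality. Here $u$ is a distribution over models, $\nu^*$ is a model of level $R'$, and $C_0$ is a universal constant:
$$\mathrm{gap}^{\nu^*}(p)\le C_0R'\Big(\frac{\log(2T)}T+\sum_ip_i\,\mathbb E_{\nu\sim u}D(\nu_i,\nu^*_i)\Big).\tag{2}$$

> **Algorithm 2: DualSim (informed form)**
>
> **Input:** an $\mathcal M_\theta$-environment $\nu^h$ for each $h=(\theta,j)\in H$. Set $w_h=1/(2K\theta^2)$, and group the hypotheses by level.
>
> In round $t$:
> 1. Let $G_t$ be the plausible group of lowest level, and call that level $R$.
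> 2. Let $u$ be the law of $\nu^h_t$ when $h\sim u^{G_t}_t$.
> 3. Let $p_t$ be the minimum-norm $p\in\triangle_{[K]}$ that satisfies (2) with $\nu^*=\nu^h_t$, for every $h\in H$ of every level $R'\ge R$.
> 4. Pull $i_t\sim p_t$.

Step 3 selects a point of a polytope, so the rule is measurable. Section 7.2 shows that the polytope is non-empty by simulating the learners $A_n$. As before, DualSim is obtained from Lemma 3.3.

### 6.2 Unknown $\alpha,\sigma$ Case

Let $\Theta\subseteq(1,2]\times(0,\infty)$ be any set. Give each $\theta=(\alpha,\sigma)\in\Theta$ a budget $R_\theta=T\rho_\theta$ with $1\le R_\theta\le\sigma T$. The lower limit is a normalization. The upper limit excludes trivial budgets, since regret never exceeds $2\sigma T$. Consider the condition
$$R_\theta\ \ge\ K\min\{\sigma,\rho_\phi\}\Big(\frac\tau{\rho_\phi}\Big)^{\beta/(\beta-1)}\qquad\text{for all }\theta=(\alpha,\sigma),\ \phi=(\beta,\tau)\text{ in }\Theta.\tag{3}$$

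**Theorem 6.2 (All achievable regret bounds).** Consider $K$-armed bandits in which the observation is the loss.

1. If (3) holds, then one learner has $\mathcal R_T\le C\log^2(KTR_\theta)\,R_\theta$ for every $\theta\in\Theta$ and every adversarial environment with arms in $\mathcal P_\theta$.
2. If one learner has $\mathcal R_T\le R_\theta/200$ for every $\theta\in\Theta$ and every stochastic environment with arms in $\mathcal P_\theta$, then (3) holds.

The proof is in Appendix A. Here are two solutions of (3), for $\sigma\ge1$ and $T\ge K$.

- For $1\le n\le T/K$, take $R_{\alpha,\sigma}=\sigma\max\{Kn,\,Tn^{-1/\alpha'}\}$. The right side of (3) is at most $K\sigma n$. So the worst-case rates of Genalti and Metelli (2026) hold against adversaries. For example, $n=(T/K)^{2/3}$ gives $\sigma K^{1/3}T^{2/3}$ at $\alpha=2$.
- Take $R_{\alpha,\sigma}=\sigma^\alpha K^{(\alpha-1)/2}T^{(3-\alpha)/2}$, wherever this is at most $\sigma T$. The right side of (3) is at most $\sqrt{KT}$. This is the bound that Huang et al. proved for OptTINF under truncated non-negativity, so that assumption is not needed to attain it. Moreover, once $R_{2,1}=\sqrt{KT}$ is required, (3) rules out any smaller value wherever this bound is below $T$.

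### 6.3 The Growth Condition Is Needed

**Theorem 6.3 (Separation).** For every $T=m^4$ with $m\ge2$, there is a convex class with $T^{3/4}+1$ arms and losses in $\{-1,0,1\}$ whose minimax regret is $O(\sqrt T\log^2T)$ in stochastic environments and at least $T^{3/4}/4$ in adversarial ones.

The proof is in Appendix B. Thus a guarantee at horizon $T$ alone suffices for independent arms, but not for general structures.

## 7 Analysis of DualSim

### 7.1 From One Round to $T$ Rounds

**Lemma 7.1.** Consider convex classes with budgets as in Section 6.1, whose means are bounded in absolute value by their levels. Suppose that for every level $R$ and every finitely supported $u$ on models of level $R$, some $p$ satisfies (2) for all models $\nu^*$ of all levels $R'\ge R$. Then the conclusion of Theorem 6.1 holds.

*Proof.* By Lemma 3.3, it suffices to analyze Algorithm 2 in $\nu^{h^*}$, where $h^*=(\theta,j)$ has level $R'\le2R_\theta$.

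By Lemma 3.4(1), the rounds in which $\{h^*\}$ is not plausible contribute at most $2R'$ in expectation. In every other round the group of $h^*$ is plausible. So $G_t$ has level at most $R'$, and (2) applies to the true model. Therefore
$$\mathcal R_T(j)\le2R'+C_0R'\Big(\log(2T)+\sum_G\mathbb EE_G\Big),$$
where $G$ ranges over the at most $m_\theta$ groups of level at most $R'$. We have $|G|\le KN_\theta$ and $1/w_{h^*}\le2KN_\theta^2$. Lemma 3.4(2) then gives $\mathbb EE_G\le2+\log(2K^2N_\theta^3T)$. ∎

### 7.2 To Construct the Sampling Distribution

Let $\mathcal S(R)$ be the set of models whose arms are $(R/T,R^2/T)$-tame and on which every $A_n$ has regret at most $R\sqrt{n/T}$. By Lemma C.1(2), it contains every class of level $R$. It need not be convex. For two such tame laws, Lemma C.1(1) gives
$$|\mu(P)-\mu(Q)|\le R\Big(\frac2T+\sqrt{\frac{8D(P,Q)}T}\Big)\le R\Big(\frac4T+D(P,Q)\Big).\tag{4}$$

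**Lemma 7.2.** For every finitely supported $u$ on $\mathcal S(R)$, some $p$ satisfies (2) for all $R'\ge R$ and all $\nu^*\in\mathcal S(R')$.

Since $\sigma_\theta\le R_\theta$, Lemmas 7.1 and 7.2 together prove Theorem 6.1.

*Proof.* Let $\bar\nu=\mathbb E_{\nu\sim u}\nu$. Its arms are tame by convexity. Let $b$ be its best arm, and put
$$g=\mathrm{gap}^{\bar\nu},\qquad d^\nu_i=D(\nu_i,\bar\nu_i),\qquad\bar d=\mathbb E_{\nu\sim u}d^\nu .$$
For $\nu^*\in\mathcal S(R')$, put $d^*=d^{\nu^*}$ and $\delta=\mu(\bar\nu_b)-\min_i\mu(\nu^*_i)$. Then
$$\mathrm{gap}^{\nu^*}_i=\delta+g_i+\mu(\nu^*_i)-\mu(\bar\nu_i),\qquad\text{so}\qquad\mathrm{gap}^{\nu^*}(p)\le\delta+g(p)+R'\Big(\frac4T+d^*(p)\Big).\tag{5}$$
We need a $p$ for which $g(p)$ is small, and for which $d^*(p)$ is large whenever $\delta$ is large.

Set $c=1/3200$ and $c'=c/20$. Run $A_n$ in the stochastic environment $\bar\nu$, and let $i_1,\dots,i_n$ be its actions. For any fixed $\tilde R$ and $\nu\in\mathcal S(\tilde R)$, with probability at least $0.95$,
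$$\sum_{t\le s}\mathrm{gap}^\nu_{i_t}\le40\tilde R\sqrt{n/T}\quad\text{for every }s\le n\text{ with }\sum_{t<s}d^\nu_{i_t}\le c.\tag{6}$$
Indeed, if $A_n$ were run in $\nu$, then (6) would fail with probability at most $1/40$, by Markov's inequality. By Lemma C.2, running it in $\bar\nu$ adds at most $\sqrt{2c}=1/40$.

**Step 1: most runs are cheap.** The learners $A_n$ have no guarantee on the mixture $\bar\nu$. We show that they behave well on it anyway, unless information about $\nu\sim u$ is available at low cost. Let $p^\circ$ solve
$$\gamma=\max\big\{\bar d(p):\ p\in\triangle_{[K]},\ g(p)\le(50R/c')\,\bar d(p)\big\}.$$
Arm $b$ is feasible, so $\gamma\ge\bar d_b$. Call $n$ *admissible* if $n\in\{1,2,4,\dots\}$, $n\le T$ and $n\gamma<c'$. Call a run of $A_n$ *cheap* if $\sum_{t\le n}g_{i_t}\le50R\sqrt{n/T}$.

We claim that for admissible $n$ the run is cheap with probability at least $0.85$. Let $s$ be the first time at which $\sum_{t\le s}\bar d_{i_t}\ge c'$, or $s=n$ if there is none. Draw $\nu\sim u$ independently of the run. By Markov's inequality, each of the bounds
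$$\sum_{t<s}d^\nu_{i_t}\le c,\qquad n\,d^\nu_b\le c$$
fails with probability at most $c'/c=0.05$. So with probability at least $0.85$, both hold together with (6). By (4),
$$g_i\le\mathrm{gap}^\nu_i+4R/T+R\sqrt{8/T}\,\Big(\sqrt{d^\nu_i}+\sqrt{d^\nu_b}\Big).$$
Sum this over $t\le s$, using Cauchy–Schwarz and $d^\nu_{i_s}\le1$:
$$\sum_{t\le s}g_{i_t}\le R\sqrt{n/T}\,\Big(40+4+\sqrt{8(1+c)}+\sqrt{8c}\Big)\le50R\sqrt{n/T}.$$

Suppose that $\sum_{t\le s}\bar d_{i_t}\ge c'$, and let $\hat p$ be the empirical distribution of $i_1,\dots,i_s$. Then $\bar d(\hat p)\ge c'/s>\gamma$ and $g(\hat p)\le50R/s\le(50R/c')\bar d(\hat p)$. This contradicts the definition of $\gamma$. Hence $s=n$ and the run is cheap, which proves the claim.

Let $q_n$ be the expected empirical distribution of the actions, conditioned on the run being cheap. Then $g(q_n)\le50R/\sqrt{nT}$.

**Step 2: cheap runs detect better arms.** We claim that for admissible $n$,
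$$\delta>50R'/\sqrt{nT}\quad\Longrightarrow\quad d^*(q_n)\ge0.8\,c/n.\tag{7}$$
With probability at least $0.8$, the run is cheap and (6) holds for $\nu^*$. Suppose that in addition $\sum_{t\le n}d^*_{i_t}\le c$. The identity in (5), together with $g\ge0$ and (4), then gives
$$n\delta\le R'\sqrt{n/T}\,\big(40+2+\sqrt{8c}\big).$$
This contradicts the premise of (7). So with probability at least $0.8$ the run is cheap and $\sum_{t\le n}d^*_{i_t}>c$, which proves (7).

**Step 3: mixing the horizons.** Define
$$p=\tfrac12p^\circ+\tfrac18\sum_{n\text{ admissible}}\sqrt{n/T}\;q_n+\big(\text{remaining mass on arm }b\big).$$
This is a distribution because $\sum_n\sqrt{n/T}<4$. It depends on neither $\nu^*$ nor $R'$. We have
$$\gamma\le2\bar d(p),\qquad g(p)\le\frac{25R\gamma}{c'}+\frac{7R\log_2(2T)}T.$$

It remains to bound $\delta$, which we may assume is positive. Lemma C.1(1) gives $\delta\le4R'/\sqrt T$. Let $n$ be the least element of $\{1,2,4,\dots\}$ with $\delta>50R'/\sqrt{nT}$. Then $n\ge2$, and so $\delta\le71R'/\sqrt{nT}$.

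- If $n$ is admissible, then (7) gives $d^*(p)\ge c/(10\sqrt{nT})$. Hence $\delta\le710R'd^*(p)/c$.
- Otherwise $1/n\le\max\{1/T,\gamma/c'\}$. Hence $\delta\le71R'\max\{1/T,\gamma/c'\}$.

Substituting into (5),
$$\mathrm{gap}^{\nu^*}(p)\le CR'\Big(\frac{\log(2T)}T+\bar d(p)+d^*(p)\Big).$$
Finally, let $e_i=\mathbb E_{\nu\sim u}D(\nu_i,\nu^*_i)$. Convexity gives $d^*\le e$, and the triangle inequality for $\sqrt D$ gives $\bar d\le2e+2d^*\le4e$. This proves (2). ∎

## 8 Conclusion

Under the conditions of Theorems 4.1 and 6.1, the question of which convex tail assumptions permit adaptation, and at what cost, can be settled on i.i.d. instances. With moment bounds alone, the answer is inequality (3). It remains open to find efficient versions of these learners, to determine the necessary logarithmic factors, and to decide whether the factor $N$ in Theorem 4.1 can be replaced by $\log N$.

## References

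- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- Abernethy, Agarwal, Bartlett, Rakhlin (2009). A stochastic view of optimal regret through minimax duality. COLT.
- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. IEEE Trans. Inf. Theory.
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT.
- Bubeck, Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. COLT.
- Chen, Huang, Dai, Huang (2025). uniINF: best-of-both-worlds algorithm for parameter-free heavy-tailed MABs. ICLR.
- Chen, Rakhlin (2025). Decision making in changing environments. arXiv:2501.14928.
- Cheng, Zhou, Ji (2024). Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. NeurIPS.
- Dann, Wei, Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. COLT.
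- Do, Nguyen (2026). Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. Ann. Statist.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Rakhlin, Sekhari, Sridharan (2022). On the complexity of adversarial decision making. NeurIPS.
- Genalti, Marsigli, Gatti, Metelli (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. COLT.
- Genalti, Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Hadiji, Stoltz (2023). Adaptation to the range in $K$-armed bandits. JMLR.
- Huang, Dai, Huang (2022). Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML.
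- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. Adv. Appl. Math.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
- Wei, Luo (2018). More adaptive algorithms for adversarial bandits. COLT.
- Zhang (2006). From $\varepsilon$-entropy to KL-entropy. Ann. Statist.
- Zhao, Ito, Li (2025). Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. Preprint.
- Zimmert, Seldin (2019). An optimal algorithm for stochastic and adversarial bandits. AISTATS.

## Appendix A: Formal Analysis of the Unknown $\alpha,\sigma$ Case (Theorem 6.2)

### A.1 Sufficiency

**Densities.** Let the learner add independent uniform noise on $[-1/T,1/T]$ to each observed loss. Given the perturbed history, each arm then has a Lebesgue density, and the pseudo-regret is unchanged. Since $1/T\le\sigma$, each scale at most doubles. Condition (3) is invariant under doubling all scales and budgets. So we may assume that all laws have densities.

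**Classes.** For $\phi=(\beta,\tau)$, put $n_\phi=(\tau/\rho_\phi)^{\beta'}$. Condition (3) with $\theta=\phi$ gives $n_\phi\le T$, and hence $\tau\le R_\phi$. By Lemma C.1(2), the laws in $\mathcal P_\phi$ are $(\rho_\phi,n_\phi\rho_\phi^2)$-tame.

For each power of two $R$, collect the $\theta$ with $R/2<R_\theta\le R$, if there are any. Form one class of level $R$ by allowing each arm any law in the convex hull of these $\mathcal P_\theta$. Let $s_R$ be the supremum of their scales, so that $R/(2T)\le s_R\le R$. Put
$$v_R=\sup\{n_\phi\rho_\phi^2:R_\phi\le R\}\le R^2/T.$$
Every law of level at most $R$ is $(R/T,v_R)$-tame.

**One round.** We verify the hypothesis of Lemma 7.1. Take levels $R\le R'$, and write $\rho=R/T$ and $\rho'=R'/T$. Taking the supremum in (3) over $\theta$ of level $R$ gives $R\ge K\min\{s_R,\rho_\phi\}n_\phi$ for every $\phi$. Therefore
$$v_{R'}\le\frac{R\rho'}K\max\Big\{1,\frac{\rho'}{s_R}\Big\}.\tag{8}$$

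Given $u$ of level $R$ and $\nu^*$ of level $R'$, define $\bar\nu,b,g,d^*,\delta$ as in Section 7.2. Let
$$p_i=\frac{\rho}{K(\rho+g_i)}\qquad(i\ne b),$$
and put the remaining mass, which is at least $1/K$, on $b$. Then $g(p)\le\rho$.

Since $\rho+g_i\le4s_R$, we have $(\rho+g_i)\max\{1,\rho'/s_R\}\le4(\rho'+g_i)$. Together with (8) and $R\rho'=R'\rho$, this gives $v_{R'}\le4R'p_i(\rho'+g_i)$ for every $i$. Let $j$ be the best arm of $\nu^*$. By Lemma C.1(1) and $\sqrt{32xy}\le8x+y$,
$$\delta=\mu(\bar\nu_j)-\mu(\nu^*_j)-g_j\le2\rho'+\sqrt{32R'p_jd^*_j(\rho'+g_j)}-g_j\le3\rho'+8R'd^*(p).$$
Inequality (5) uses only tameness, so it gives $\mathrm{gap}^{\nu^*}(p)\le R'\big(8/T+9d^*(p)\big)$. This implies (2) by convexity of $D$.

There are at most $2+\log_2R_\theta$ levels up to that of $\theta$, each with one class. Lemma 7.1 now proves statement 1. ∎

### A.2 Necessity

It suffices to treat $\rho_\theta\le\rho_\phi$, because the other case follows from the pair $(\phi,\phi)$. Put $\Delta=\min\{\sigma,\rho_\phi/20\}$, so that $\Delta\ge\rho_\theta/20$.

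In the first instance, arm 1 always has loss $0$ and the other arms always have loss $\Delta$. This instance lies in $\mathcal P_\theta$, so some $i\ne1$ has
$$\mathbb ET_i\le\frac{R_\theta}{200(K-1)\Delta}\le\frac T{10}.$$

In the second instance, arm $i$ has loss $-\rho_\phi/(10\varepsilon)$ with probability $\varepsilon=(\rho_\phi/(5\tau))^{\beta'}$, and loss $\Delta$ otherwise. Its $\beta$-th moment is at most $\Delta^\beta+(\tau/2)^\beta\le\tau^\beta$, so this instance lies in $\mathcal P_\phi$. Its mean is at most $-\rho_\phi/20$. The regret bound $R_\phi/200$ therefore gives $\mathbb E[T-T_i]\le T/10$ in the second instance.

The two laws of arm $i$ have $D\le\varepsilon$. By Lemma C.3, $\varepsilon\,\mathbb ET_i\ge1/100$ in the first instance. Hence
$$R_\theta\ge\frac{2(K-1)\Delta}\varepsilon\ge\frac{5^{\beta'}}{20}\,K\min\{\sigma,\rho_\phi\}\Big(\frac\tau{\rho_\phi}\Big)^{\beta'}.$$
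Since $\beta'\ge2$, this implies (3). ∎

## Appendix B: Formal Analysis of the Separation (Theorem 6.3)

The arms are $0$ and the pairs $(k,i)\in[m]\times[m^2]$. A *state* is a pair $z=(k,i)$ with $0\le k\le m$ and $0\le i\le m^2$. In state $z$, arm $0$ has loss $0$, and arm $a=(k',i')$ has loss
$$\mathbb 1[k'\le k]-2\cdot\mathbb 1[a=z].$$
The learner observes its loss and $k$. The class consists of all mixtures of states.

**Adversarial lower bound.** Split time into $m$ windows of length $m^3$, and use state $(k,0)$ in window $k$. All losses are non-negative, and each pull of an arm $(k,i)$ in window $k$ costs $1$. If the regret is below $m^3/4$, then some arm $(k,i)$ is pulled during window $k$ with probability below $1/4$.

Now use state $(k,i)$ in window $k$ and state $(0,0)$ afterwards. Arm $(k,i)$ is then optimal in every round. Through window $k$, the observations are unchanged until this arm is pulled in that window. So the regret is at least $3m^3/4$.

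**Stochastic upper bound.** Let $\lambda$ be the law of the state. Let $\lambda_k$ be the probability that its first coordinate is $k$, and put $S_k=\sum_{k'\ge k}\lambda_{k'}$ and $f_k=S_k-2\lambda_k$. Arm $a=(k,i)$ has mean $\mu_a=S_k-2\lambda(a)\in[f_k,S_k]$. Its loss is non-zero with probability $S_k$, and a non-zero loss is negative with probability $\lambda(a)/S_k$.

Let $J=\lceil C\log T\rceil$ and $\epsilon_t=\sqrt{J/(t-1)}$. The learner discards an arm if fewer than $3J/8$ of its first $J$ non-zero losses are negative. Among the remaining arms it pulls one of least index. Arm $0$ has index $0$. An arm $a=(k,i)$ with $n_a$ previous pulls has index
$$\max\big\{\hat f_k-\epsilon_t,\ \hat\mu_a-\sqrt{J/n_a}\big\}.$$
Here $\hat f_k$ is the empirical estimate from all past rounds, and a term based on no data is $-\infty$.

By Hoeffding's inequality, the following hold with probability at least $1-1/T$:

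- Every estimate is within its stated width.
- No arm with $\mu_a<0$ is discarded.
- Every arm with $\lambda(a)\le S_k/4$ is discarded at its $J$-th non-zero loss.

On this event the pulled arm has index at most $\mu^*=\min_a\mu_a\le0$. So pulling arm $0$ incurs no regret. Pulling $a=(k,i)$ in a round $t\ge2$ implies
$$f_k\le2\epsilon_t,\qquad\mu_a-\mu^*\le2\lambda_k+2\epsilon_t,\qquad\mu_a-\mu^*\le2\sqrt{J/n_a}.$$

Call $k$ *heavy* if $\lambda_k\ge\max\{S_k/4,1/T\}$. Each heavy $k$ has $S_{k+1}\le\frac34S_k$ and $S_k\ge1/T$, so there are $O(\log T)$ of them. The pulls fall into three cases.

- If $k$ is not heavy, then $\lambda_k<1/T$ or $2\lambda_k<f_k\le2\epsilon_t$. These pulls cost $O(\sqrt{JT})$ in total.
- If $k$ is heavy and $\lambda(a)\le S_k/4$, the arm reaches its $J$-th non-zero loss after $J/S_k$ pulls in expectation. Each pull costs at most $2S_k+2\epsilon_t$. The total is $O(m^2J\log T+\sqrt{JT})$.
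- At most three other arms belong to each heavy $k$. By the last of the three inequalities, they cost $O(\sqrt{JT\log T})$ in total.

Since $m^2=\sqrt T$, the regret is $O(\sqrt T\log^2T)$. ∎

## Appendix C: Auxiliary Lemmas

### C.1 Probability Lemmas

**Lemma C.1.** Write $D=D(P,Q)$.

1. If $P$ and $Q$ are $(\rho,v)$-tame, then $|\mu(P)|\le\rho+\sqrt v$ and $|\mu(P)-\mu(Q)|\le2\rho+\sqrt{8vD}$.
2. For every $n>0$, the laws in $\mathcal P_{\alpha,\sigma}$ are $(\rho,n\rho^2)$-tame with $\rho=\sigma n^{-1/\alpha'}$.
3. Let $P\in\mathcal P_{\alpha,\sigma}$. If $Q\in\mathcal P_{\alpha,\sigma}$, or if $Q$ is integrable and truncated non-negative, then $\mu(P)-\mu(Q)\le6\sigma D^{1/\alpha'}$.

*Proof.* (1) Let $f=\ell\,\mathbb 1[|\ell|\le v/\rho]$. Under both laws, $\mathbb Ef^2\le v$ and $\mathbb E|\ell-f|\le\rho$. Cauchy–Schwarz gives
$$|\mathbb E_Pf-\mathbb E_Qf|=\Big|\int f(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)\Big|\le\sqrt{4v\cdot2D}.$$

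(2) With $x=|\ell|/(n\rho)$, the integrand in Definition 3.1 is $n\min\{x^2,x\}\le nx^\alpha=|\ell|^\alpha/\sigma^\alpha$.

(3) We may assume $D>0$. The first case follows from (1) and (2) with $n=1/D$. For the second, let $M=\sigma D^{-1/\alpha}$ and $f=\ell\,\mathbb 1[|\ell|\le M]$. Then
$$\mu(Q)\ge\mathbb E_Qf,\qquad\mu(P)\le\mathbb E_Pf+MD,\qquad\mathbb E_Pf^2\le M^2D.$$
The identity $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$ gives $\mathbb E_Pf-\mathbb E_Qf\le(2\sqrt2+2)MD$. Finally, $MD=\sigma D^{1/\alpha'}$. ∎

**Lemma C.2 (Stopped change of measure).** Run a learner for $n$ rounds in one of two stochastic environments $\nu,\nu'$. Let $d_i=D(\nu_i,\nu'_i)$ and $c\in(0,1)$. Let $s$ be the first time at which $\sum_{t\le s}d_{i_t}>c$, or $s=n$ if there is none. Then the two laws of $(s,i_1,\dots,i_s)$ have total variation distance at most $\sqrt{2c}$.

*Proof.* End the experiment just after $i_s$ is chosen, before $y_s$ is drawn. We show by backward induction that, from a history with unused budget $r\le c$, the two laws of the continuation have affinity $1-D$ at least $1-r$. An action that ends the experiment gives affinity $1$. Any other action $i$ has $d_i\le r$ and gives affinity at least $(1-d_i)(1-r+d_i)\ge1-r$. Averaging over the action completes the induction. So the two experiments have $D\le c$, and total variation is at most $\sqrt{2D}$. ∎

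**Lemma C.3.** Let two stochastic environments differ only in arm $i$, which has laws $P$ and $Q$. If $\mathbb E_PT_i\le T/10$ and $\mathbb E_Q[T-T_i]\le T/10$, then $D(P,Q)\,\mathbb E_PT_i\ge1/100$.

*Proof.* Let $F=\{T_i\le T/2,\ T_iD(P,Q)\le1/32\}$. This event is determined by the stopped sequence of Lemma C.2 with $c=1/32$. That lemma and Markov's inequality give
$$\tfrac45-32D(P,Q)\,\mathbb E_PT_i\le\Pr\nolimits_P[F]\le\Pr\nolimits_Q[F]+\tfrac14\le\tfrac15+\tfrac14 .\qquad∎$$

### C.2 Lemmas on Informed Learners

*Proof of Lemma 3.3.* Represent a learner by the functions $z_t(i_{1:t},y_{1:t-1})$, each the product of its first $t$ action probabilities. They satisfy $z_0=1$, $z_t\ge0$ and $\sum_{i_t}z_t=z_{t-1}$. Conversely, functions satisfying these constraints almost everywhere define a learner, by taking ratios. The constraints define a convex set $\mathcal Z$ in a finite product of $L^\infty$ spaces. It is bounded and weak\* closed, hence weak\* compact.

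Let $e=(h,\nu)$, where $\nu$ is an $\mathcal M_h$-environment. Put $F_e(z)=\mathcal R_T(j_h)-\mathbb EB_h$, computed in $\nu$. This is a sum over action sequences of integrals of $z_T$ against a bounded function times the probability density $\prod_{t<T}\nu_{t,i_t}(y_t)$. So $F_e$ is linear and weak\* continuous.

By compactness, it suffices to make $F_e(z)\le0$ for finitely many $e$ at once. By the separating hyperplane theorem, it then suffices to find, for each probability vector $\pi$ on these $e$, some $z$ with $\sum_e\pi_eF_e(z)\le0$.

Group the pairs $e$ by their hypothesis, and let $H$ be the set of hypotheses with positive total mass $\pi_h$. For $h\in H$, let $\nu^h_t$ be the average of the models $\nu^e_t$ in its group, with weights proportional to $\pi_e\prod_{s<t}\nu^e_{s,i_s}(y_s)$. If all these weights vanish, use weights proportional to $\pi_e$. By convexity, $\nu^h$ is an $\mathcal M_h$-environment.

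For every learner, these weights are the posterior of $e$ given $h$, the history and $i_t$. Hence drawing $e$ from the group gives the same law of histories and the same expected regret as $\nu^h$. That is,
$$\sum_e\pi_eF_e(z)=\sum_{h\in H}\pi_hF_{(h,\nu^h)}(z).$$
The informed learner makes every term on the right non-positive. ∎

*Proof of Lemma 3.4.* Write $\Lambda^*_t=\Lambda^{h^*}_t$, which is almost surely positive. Given the history and $i_t$, the ratio $\Lambda^h_{t+1}/\Lambda^*_{t+1}$ has expectation
$$\big(1-D(\nu^h_{t,i_t},\nu^*_{t,i_t})\big)\,\Lambda^h_t/\Lambda^*_t.$$
So $\sum_hw_h\Lambda^h_t/\Lambda^*_t$ is a non-negative supermartingale that starts at a value at most $1$. By Ville's inequality, it ever exceeds $T$ with probability at most $1/T$. This proves (1).

For (2), let $e_t=\mathbb E_{h\sim u^G_t}D(\nu^h_{t,i_t},\nu^*_{t,i_t})$, with $e_t=0$ if $\Lambda^G_t=0$. Since $(1-a)e^a\le1$, the process
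$$\frac{\Lambda^G_t}{\Lambda^*_t}\exp\Big(\sum_{s<t}e_s\Big)$$
is a non-negative supermartingale that starts at $|G|$. With probability at least $1-e^{-x}$, it never exceeds $|G|e^x$. In the last round $t$ in which $G$ is plausible, we have $\Lambda^G_t/\Lambda^*_t\ge w_{h^*}/T$. Hence $\sum_{s<t}e_s\le\log(|G|T/w_{h^*})+x$. Adding $e_t\le1$ proves (2). ∎
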